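\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ball}{\mathrm{Ball}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\host}{\mathrm{host}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\tO}{\tilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fully Dynamic Euclidean Clustering for Every Monotone Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clustering with an \emph{arbitrary} nondecreasing loss $g$, where a set $S$ of $k$ centers costs $\sum_x g(\dist(x,S))$. For up to $n$ points in a polynomially bounded grid in $\R^d$, under polynomially many oblivious insertions and deletions, we maintain an ordering of the points in $\tO(n^\epsilon+d)$ amortized time. With high probability, for every $k$, the first $k$ points cost \emph{no more than the optimal $k$ centers} once their distances are divided by a constant that depends only on $\epsilon$. The loss need not be convex, continuous or of bounded growth. So the result covers $k$-means, bounded robust losses, and $k$-center with an exact number of outliers. For $k$-means alone, the bounds of [Bhattacharya, Costa, Farokhnejad, Jiang, Jin, Lou; 2025] remain better.

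We then consider objectives that are not sums. In any metric of aspect ratio $\Delta$, on inputs of size $N$, a static randomized algorithm running in time $N^{O(\log 2\Delta)}$ matches \emph{all} order statistics of any solution within a factor of $30$, with no extra centers. This approximates every monotone, symmetric and homogeneous objective, including ordered $k$-median with arbitrary nonnegative weights. For polynomial aspect ratio, the exponent is optimal up to a constant under the randomized Exponential Time Hypothesis. No dynamic algorithm for this larger class has $o(k)$ recourse.
\end{abstract}

\section{Introduction}

Many clustering problems share one form. Given points $X\subseteq\R^d$, an integer $k\ge1$ and a nondecreasing \emph{loss} $g:[0,\infty)\to\R$, we seek a set $S$ of $k$ centers that minimizes
\[
\sum_{x\in X} g(\dist(x,S)).
\]
The losses $u^2$ and $u$ give $k$-means and $k$-median. Robust statistics prefers bounded losses, such as $\min(u^2,\tau)$ or Tukey's biweight. The step loss $\mathbf 1[u>R]$ counts uncovered points and underlies $k$-center with outliers. The loss $-e^{-u^2}$ asks for exemplars of maximum kernel similarity.

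In the dynamic setting, $X$ undergoes insertions and deletions. For $k$-median and $k$-means in general metrics, a constant approximation can be maintained in $\tO(k)$ update time~\cite{BCF25}. Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou~\cite{BCFJJL25} reduced this to $\tO(k^\epsilon)$ in high-dimensional Euclidean space. These algorithms give up a constant factor in cost at many steps. For a power of the distance, that is the same as a constant factor in distance. For a general loss, the two are very different. With the step loss, a factor of two in cost doubles the number of outliers, and it guarantees nothing when the optimum leaves half of the points uncovered.

We show that for every loss it is enough to pay in distance alone. The number of centers and the objective value need no relaxation.

\begin{theorem}\label{th:main}
Fix $\epsilon\in(0,1)$ and a nondecreasing loss $g$ whose values can be evaluated, added and compared in unit time. Let $X\subseteq[\Delta]^d$, with $\Delta,d\le\poly(n)$, be an initially empty multiset of at most $n$ points that undergoes $\poly(n)$ oblivious updates. A randomized algorithm maintains an ordering of $X$ in $\tO(n^\epsilon+d)$ amortized time\footnote{The notation $\tO(\cdot)$ hides factors polylogarithmic in $n$ and factors that depend only on $\epsilon$.} such that, with high probability, the following holds at all times. For every $k\ge1$, the set $S_k$ of the first $k$ points satisfies
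\begin{equation}\label{eq:main}
\sum_{x\in X} g\!\left(\frac{\dist(x,S_k)}{C}\right)\ \le\ V_k\ \le\ \sum_{x\in X} g(\dist(x,O))
\qquad\text{for all }O\subseteq\R^d,\ 1\le|O|\le k.
\end{equation}
Here $C=2^{O(\log^2(2/\epsilon))}$, and the number $V_k$ can be queried in $O(\log n)$ time. For a fixed $k$, the set $S_k$ is maintained explicitly, with $\tO(n^\epsilon)$ amortized recourse.
\end{theorem}

\begin{corollary}\label{cor:outliers}
In the same setting and with the same update time, one data structure answers the following query for any $k$ and $m$. It returns a $2C$-approximation to $k$-center with $m$ outliers, using at most $k$ centers and at most $m$ outliers. The radius is reported in $\tO(1)$ time and the centers in $\tO(k)$ time.
\end{corollary}

For $k$-means itself, \cite{BCFJJL25} is better in three respects: it has ratio $\poly(1/\epsilon)$, update time $\tO(k^\epsilon)$ and recourse $\tO(1)$. For general losses, a dependence on $n$ is hard to avoid. With $k=1$ and a step loss, \eqref{eq:main} solves approximate closest pair. So an update time of $\tO(k^\epsilon+d)$ would give a near-linear time constant approximation for closest pair in high dimension.

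It is natural to ask about objectives that are not sums. Let $D_1(S)\le\dots\le D_n(S)$ be the sorted distances from the points to $S$. The \emph{ordered $k$-median} problem~\cite{NP05} minimizes $\sum_j\lambda_jD_j(S)$ for given weights $\lambda_j\ge0$. Constant approximations are known when larger distances have larger weights~\cite{BSS18,CS19}, for monotone symmetric norms~\cite{CS19}, and for $k$-median with outliers~\cite{KLS18}. We know of none for arbitrary weights. Our second result handles all such objectives at once.

\begin{theorem}\label{th:ranks}
Consider $n$ clients and a set $F$ of facilities in any metric space. Let the feasible center sets be the independent sets of a matroid on $F$, given by a matrix over $\mathbb Q$ or a finite field (for example, all sets of size at most $k$). Let $N$ be the input size and $\Delta$ the ratio between the largest and smallest nonzero client--facility distances.

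A static randomized algorithm computes a list of feasible sets in time $N^{O(\log2\Delta)}$. With probability at least $1-1/N$, for every nonempty feasible $O$, some $S$ in the list satisfies
\[
D_j(S)\le 30\,D_j(O)\qquad\text{for all }j\in[n].
\]
If this is required only for $q$ prescribed ranks $j$, the time is $N^{O(q)}$, regardless of $\Delta$.
\end{theorem}

The best set in the list is a $30$-approximation for any objective that is a monotone, symmetric and positively homogeneous (of degree one) function of the distances. For example, when $\Delta\le\poly(N)$, this gives quasi-polynomial time constant approximations for ordered $k$-median with arbitrary nonnegative weights, and for $k$-median with outliers under a linear matroid constraint.

Theorem~\ref{th:ranks} is slow and static, and both features are necessary.

\begin{theorem}\label{th:lower}
Fix $\alpha\ge1$. Consider ordered $k$-median with nonnegative integer weights, on multisets of integers, with centers allowed anywhere on the line.
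\begin{enumerate}
\item Under the randomized Exponential Time Hypothesis (ETH), no $\alpha$-approximation runs in time $n^{o(\log n)}$, even if coordinates and weights are at most $\poly(n)$. Without this bound, $\alpha$-approximation is NP-hard.
\item For every $k\ge3$, there is a weight vector with three nonzero entries for which every dynamic $\alpha$-approximation has $\Omega(k)$ amortized recourse, on instances with $O(k^3)$ points.
\end{enumerate}
\end{theorem}

\subsection{Technical Contributions}

Up to rounding distances and adding a constant, a monotone loss is a nonnegative combination of steps. So we first solve one distance scale without losing a single point, and then combine the scales without losing any value.

\paragraph{One Scale, Under Deletions.}
The greedy algorithm of~\cite{CKMN01} splits the points into parts of small diameter. As shown in~\cite{CLLW16}, any $k$ balls can be matched to nearby parts that contain at least as many points as the balls cover. This rests on exact comparisons, which one deletion can invalidate. We grow each part for a few more steps, until these comparisons hold with a factor of two to spare. The exact guarantee then survives until the part loses half of its core. The growth rule adapts ball growing~\cite{AP90}, and insertions are handled by the logarithmic method~\cite{BS80}.

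\paragraph{Merging Without Loss.}
We summarize a coverage function by a \emph{score} on each point. The key step is a rule for adding two summaries: every score of the second is handed to the nearby point that is richest in the first. An exchange argument shows that no value is lost and no center is added. We use this one rule to combine both the blocks of the logarithmic method and the distance scales. The solution is the set of $k$ richest points.

\paragraph{Why Changes Do Not Cascade.}
One changed score can redirect $n^{\Theta(\epsilon)}$ others in a merge, and a score passes through logarithmically many merges. However, all changes made by one merge lie in a ball that is small at the scale of the next. By consistent hashing, this \emph{whole} ball affects few buckets. So the number of changes grows additively.

\paragraph{All Ranks at Once.}
Theorem~\ref{th:ranks} must control each scale separately, so scales cannot be traded against each other. Instead, each center collects one part per scale along a path. Path packing across scales was introduced in~\cite{BCCN21}, with parts obtained from a linear program. Our parts do not depend on a fractional solution, so one graph works for all solutions and all scales simultaneously. Paths with prescribed totals are then found by the algebraic method for exact matroid problems~\cite{CGM92}.

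\subsection{Related Work}

An ordering whose every prefix is a good $k$-median solution was first computed in~\cite{MP03}. A static, polynomial time guarantee like~\eqref{eq:main}, for one $k$ and polynomially bounded integer losses, can be derived from the LP-based algorithm for priority $k$-center with outliers~\cite{BCCN21}, by making copies of each point at each scale. We know of no earlier subquadratic algorithm with this guarantee for general losses, even in the static setting.

Recent dynamic algorithms obtain $\tO(k)$ worst-case update time for $k$-median and $k$-means~\cite{Fan26} and for $k$-center~\cite{GS26}. Dynamic $k$-center with outliers has been studied with extra outliers~\cite{CLSW22} and in bounded doubling dimension~\cite{BHMS23}. Consistent hashing comes from~\cite{CJKVY22}, and we use the efficient construction of~\cite{BCFJJL25}.

Closest to Theorem~\ref{th:ranks} is work on colorful center problems. Anegg, Vargas Koch and Zenklusen~\cite{AVZ22} combine solution-independent partitions with exact-weight algorithms. They treat a single radius, and their ratio for linear matroids is exponential in the number of colors. Chekuri and Song~\cite{CS24} allow many radii and $c$ colors using $k+2c-1$ centers, and they keep $k$ centers in a two-color case. For symmetric norms, adaptive sampling gives a bicriteria approximation~\cite{PS26}.

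\section{Notations and Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\ball(o,r)$ for the closed ball of radius $r$ around $o$. Copies of a point have distinct identifiers and count as distinct elements. A \emph{partial injection} is an injective map defined on a subset of its domain. Recourse is the number of changes to the center set. ``With high probability'' means with probability $1-1/\poly(n)$.

\paragraph{Parameters and Assumptions.}
The bound $n$ is known in advance. Let $J=2^h$ be a power of two in $[4/\epsilon,8/\epsilon]$, and let $b=\lceil n^{1/J}\rceil$. Then $J\ge4$ and $b^J\ge n$. Lemma~\ref{lem:cover} supplies two more parameters, $G=O(\epsilon^{-3})$ and $\Lambda=\tO(n^{\epsilon/4})$.

\paragraph{Organization.}
Section~\ref{sec:ds} gives the data structures for one scale, and Section~\ref{sec:merge} gives the merge. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze the dynamic algorithm. Sections~\ref{sec:ranks} and~\ref{sec:lower} prove Theorems~\ref{th:ranks} and~\ref{th:lower}.

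\section{Data Structures for a Single Scale}\label{sec:ds}

\subsection{Covers from Consistent Hashing}

\begin{lemma}[Efficient consistent hashing~\cite{BCFJJL25}]\label{lem:hash}
Let $\Gamma\ge2\sqrt{2\pi}$, $\rho>0$ and $\Lambda_0=2^{\Theta(d/\Gamma^{2/3})}\poly(d\log\Delta)$. In time $\poly(d\log\Delta)$ one can sample a map $\varphi$ on $[\Delta]^d$ that satisfies the following with probability $1-1/\poly(\Delta^d)$. Each bucket $\varphi^{-1}(z)$ has diameter at most $\rho$. For every $x$, one can compute $\varphi(x)$ and a set $\Phi_x$ of size at most $\Lambda_0$ in time $\Lambda_0\poly(d\log\Delta)$, where
\[
\varphi(\ball(x,\rho/\Gamma))\subseteq\Phi_x\cap\varphi([\Delta]^d)\subseteq\varphi(\ball(x,2\rho)).
\]
Here balls are taken within $[\Delta]^d$.
\end{lemma}

We need a variant that bounds the number of labels seen from an entire ball.

\begin{lemma}[Covers]\label{lem:cover}
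There are $G=O(\epsilon^{-3})$ and $\Lambda=\tO(n^{\epsilon/4})$, both at least $1$, with the following property. For any radius $t>0$, each inserted point $x$ can be given a label $\home(x)$ and a label set $\calL(x)$ in time $\tO(\Lambda+d)$. With high probability, for all points $x,y,p$ of the update sequence:
\begin{enumerate}
\item[(C1)] if $\dist(x,y)\le t$, then $\home(y)\in\calL(x)$;
\item[(C2)] if $\home(y)\in\calL(x)$, then $\dist(x,y)\le Gt$;
\item[(C3)] the union of $\calL(x)$ over all $x$ with $\dist(x,p)\le t$ has size at most $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply a Johnson--Lindenstrauss map~\cite{JL84} into $\Theta(\log n)$ dimensions, then scale and round to a grid of side $\poly(n)$. The $\poly(n)$ points are chosen obliviously. So with high probability the new distance $\dist'$, suitably normalized, satisfies $\dist\le\dist'\le2\dist$ on all of them. Put $t'=2t$.

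Choose $\Gamma=\Theta(\epsilon^{-3/2})$ so that $\Lambda_0=\tO(n^{\epsilon/8})$. Sample a fine hash with diameter $\Gamma t'$, and a coarse hash $\varphi$ with diameter $\rho=2\Gamma^2t'$. Let $\hat x$ be the first point ever inserted into the fine bucket of $x$. Define $\home(y)=\varphi(y)$ and $\calL(x)=\Phi_{\hat x}$.

If $\dist(x,y)\le t$, then $\dist'(\hat x,y)\le2\Gamma t'=\rho/\Gamma$, which gives (C1). If $\varphi(y)\in\Phi_{\hat x}$, then $y$ shares a bucket with a point within $2\rho$ of $\hat x$. Hence $\dist'(x,y)\le3\rho+\Gamma t'\le14\Gamma^2t$, which gives (C2) with $G=14\Gamma^2$. Finally, the points within $t$ of $p$ lie in at most $\Lambda_0$ fine buckets, which gives (C3) with $\Lambda=\Lambda_0^2$.
\end{proof}

We use covers at $\tO(1)$ radii and assume from now on that all of them succeed. The rest of the dynamic algorithm is deterministic. Note that $\home(x)\in\calL(x)$ and $|\calL(x)|\le\Lambda$.

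\subsection{Guarded Partitions}

The next definition and lemma abstract the argument of~\cite{CKMN01,CLLW16}.

\begin{definition}[Guarded sequence]\label{def:guarded}
Let $E_1,\dots,E_p$ be disjoint finite sets, called \emph{parts}, with \emph{cores} $K_j\subseteq E_j$. Write $E_{>j}=\bigcup_{l>j}E_l$. The sequence is \emph{guarded} for a family $\calB$ of sets if every $B\in\calB$ that meets both $E_j$ and $E_{>j}$ satisfies
\[
B\cap K_j=\emptyset\qquad\text{and}\qquad|B\cap E_{>j}|\le|K_j|.
\]
\end{definition}

\begin{lemma}[Matching Lemma]\label{lem:match}
Let the sequence be guarded for $\calB$, and let $B_1,\dots,B_k\in\calB$. Then some of the $B_i$ can be matched to distinct parts that they meet, so that the matched parts have total size at least $|\bigcup_iB_i\cap\bigcup_jE_j|$.
\end{lemma}

\begin{proof}
Process the parts in order. Let $Q$ be the total size of the matched parts, plus the number of points of unprocessed parts that lie in an unmatched $B_i$. It suffices to process each $E_j$ so that $Q$ does not decrease. If no unmatched $B_i$ meets $E_j$, we leave $E_j$ unmatched and $Q$ is unchanged. Otherwise we match $E_j$, and the first term gains $|E_j|$. There are two cases.
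\begin{itemize}
\item Some unmatched $B_i$ meets $E_j$ but not $E_{>j}$. We match it to $E_j$. The second term loses only points of $E_j$.
\item Every unmatched $B_i$ that meets $E_j$ also meets $E_{>j}$. Then none of them meets $K_j$. We match any one of them, $B$, to $E_j$. The second term loses at most $|E_j\setminus K_j|+|B\cap E_{>j}|\le|E_j|$.\qedhere
\end{itemize}
\end{proof}

We now build guarded partitions with room for deletions.

\begin{lemma}[Construction with slack]\label{lem:build}
Given $Y\subseteq X$ and a cover at radius $2r$, in time $\tO(\Lambda|Y|)$ we can partition $Y$ into parts $E_j$ with nonempty cores $K_j$ such that:
\begin{enumerate}
\item each part has diameter at most $19JGr$, and $|E_j|\le b|K_j|$;
\item every ball $B$ of radius $r$ in $\R^d$ that meets $E_j$ and $E_{>j}$ satisfies $B\cap K_j=\emptyset$ and $|B\cap E_{>j}|\le|K_j|/2$.
\end{enumerate}
\end{lemma}

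\begin{proof}
For $z\in\home(Y)$, let $N_z$ be the set of not yet removed points $x\in Y$ with $z\in\calL(x)$. By (C2), $N_z$ has diameter at most $4Gr$. Each remaining point lies in at least one and at most $\Lambda$ of these sets. If a ball of radius $r$ contains $y\in Y$, then by (C1) all its remaining points lie in $N_{\home(y)}$.

While points remain, let $A_0$ be a largest set $N_z$, and let $m=|A_0|$. Let $A_{i+1}\supseteq A_i$ be the union of the sets $N_z$ that meet $A_i$. Take the first $i$ such that
\begin{enumerate}
\item[(a)] $|A_{i+1}|\le b|A_i|$, and
\item[(b)] every $N_z$ that meets $A_{i+1}$ but not $A_i$ has size at most $|A_i|/2$.
\end{enumerate}
Output the part $A_{i+1}$ with core $A_i$, and remove its points.

Condition (a) fails at most $J$ times, since $b^J\ge n$. If (b) fails at $i$, the offending set has size at most $m$, is disjoint from $A_i$, and lies in $A_{i+2}$. So $|A_i|<2m$ and $|A_{i+2}|>\frac32|A_i|$. Five failures $i_1<\dots<i_5$ would give $|A_{i_5}|>\frac32|A_{i_3}|>\frac94m$, a contradiction. Hence we stop at some $i\le J+4$. The part has diameter at most $(2i+3)\cdot4Gr\le19JGr$. Together with (a), this proves the first item.

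For the second item, take a set $N_z$ that contains the remaining points of $B$ when $E_j=A_{i+1}$ is created. It meets $A_{i+1}$ and is not contained in it. So it misses $A_i=K_j$, and (b) bounds its size.

For the running time, store the sets $N_z$ as lists and their sizes in a heap. Computing $A_{i+1}$ and testing (b) inspects $O(\Lambda|A_{i+1}|)$ point--label pairs. So a part $E$ is found and removed in time $\tO(J\Lambda|E|)$.
\end{proof}

\subsection{Dynamic Implementation}

\begin{lemma}\label{lem:blocks}
Given a cover at radius $2r$, we can maintain a partition of $X$ into blocks $Y_1,\dots,Y_J$, and a partition of each block that is guarded for all balls of radius $r$. Each part has diameter at most $19JGr$ and a designated member, its \emph{leader}. The amortized update time is $\tO(b^2\Lambda)$. The amortized number of parts that are created, are removed, or change their size or leader is $O(Jb^2)$.
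\end{lemma}

\begin{proof}
To \emph{place} a point, find the least $j$ with $1+\sum_{l\le j}|Y_l|\le b^j$. Move the point and all of $Y_1,\dots,Y_{j-1}$ into $Y_j$, and rebuild $Y_j$ by Lemma~\ref{lem:build}. An insertion is handled by placing the new point.

To handle a deletion, remove the point from its part, and pick a new leader if necessary. If the core now has fewer than half of its original points, \emph{dissolve} the part: take it out of its block, and place its remaining points one by one.

Removing points or whole parts only shrinks the sets $B\cap E_j$, $B\cap K_j$ and $B\cap E_{>j}$. Every surviving core has at least half of its original size. So the second item of Lemma~\ref{lem:build} keeps each block guarded.

A dissolved part whose core had original size $s$ contains at most $bs$ points, and more than $s/2$ input deletions have hit this core. Each input deletion hits at most one core. Thus $u$ updates cause at most $(2b+1)u$ placements.

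A placement into $Y_j$ rebuilds at most $b^j$ points. By the choice of $j$, at least $b^{j-1}$ of them are new to $Y_j$. We charge $b$ to each of these. Between two of its placements, a point only moves to higher blocks, so it is charged at most $J$ times. Hence the rebuilds have total size $O(Jb^2u)$, and both bounds follow.
\end{proof}

\section{Main Subroutine: Merging Without Loss}\label{sec:merge}

A \emph{demand} is a triple $(x,r,w)$ with $x\in X$, a radius $r$ and a weight $w\ge0$. For a set $\mathcal D$ of demands and a finite set $O\subseteq\R^d$, let $U_{\mathcal D}(O)$ be the total weight of the demands with $\dist(x,O)\le r$. An \emph{allocation} gives each demand to a point of $X$, called its \emph{holder}. The \emph{score} $a(y)$ is the total weight held by $y$. We denote an allocation by its score function.

\begin{definition}[Complete allocation]
An allocation $a$ of $\mathcal D$ is \emph{$\rho$-complete} if for every finite $O\subseteq\R^d$ there is a partial injection $\mu:O\to X$ such that $\dist(o,\mu(o))\le\rho$ whenever $\mu(o)$ is defined, and
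\[
\sum_{y\in\mu(O)}a(y)\ \ge\ U_{\mathcal D}(O).
\]
\end{definition}

\paragraph{The Merge.}
Let $a$ and $a'$ be allocations of disjoint demand sets $\mathcal D$ and $\mathcal D'$. Their \emph{merge with input radius $\rho$} uses a cover at radius $2\rho$ and has three steps.
\begin{enumerate}
\item Order $X$ by the score $a$, breaking ties by identifier. Write $x\succ y$ if $x$ is higher.
\item For each label $z$, let $\host(z)$ be the highest $x\in X$ with $z\in\calL(x)$.
\item Keep the holders of $\mathcal D$. Move each demand of $\mathcal D'$ from its holder $y$ to $\host(\home(y))$.
\end{enumerate}
This host exists because $\home(y)\in\calL(y)$. By (C2), a demand moves by at most $2G\rho$. Put $\kappa=5G$, and call $\kappa\rho$ the \emph{output radius} of the merge.

\begin{lemma}[Merge Lemma]\label{lem:merge}
If $a$ and $a'$ are $\rho$-complete, then their merge is a $\kappa\rho$-complete allocation of $\mathcal D\cup\mathcal D'$.
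\end{lemma}

\begin{proof}
Fix $O$, and let $\mu$ and $\mu'$ be the partial injections for $a$ and $a'$. When $\mu'(o)$ is defined, put $\eta(o)=\host(\home(\mu'(o)))$. If $\mu(o)$ is defined too, then $\dist(\mu(o),\mu'(o))\le2\rho$. By (C1), $\mu(o)$ is a candidate for this host, so
\begin{equation}\label{eq:richer}
\eta(o)\succeq\mu(o).
\end{equation}

Process the centers in decreasing order of $\mu(o)$, with those for which $\mu(o)$ is undefined last. Set $\mu''(o)=\eta(o)$ if $\eta(o)$ is defined and not yet taken. Otherwise set $\mu''(o)=\mu(o)$, if that is defined. By~\eqref{eq:richer}, $\mu''(o)\succeq\mu(o)$ whenever $\mu(o)$ is defined. So when such a center $o$ is processed, all taken points are strictly higher than $\mu(o)$, and $\mu(o)$ is free. Hence $\mu''$ is a partial injection. Also, $\dist(o,\mu''(o))\le\rho+2G\rho\le\kappa\rho$.

Since $\mu''(o)\succeq\mu(o)$ and scores are nonnegative, the set $\mu''(O)$ holds at least $\sum_{y\in\mu(O)}a(y)\ge U_{\mathcal D}(O)$ weight from $\mathcal D$. Every $\eta(o)$ is taken, either by $o$ or by an earlier center. So $\mu''(O)$ also holds every demand of $\mathcal D'$ that was held in $\mu'(O)$. These weigh at least $U_{\mathcal D'}(O)$.
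\end{proof}

\section{Our Dynamic Algorithm}\label{sec:alg}

\paragraph{Scales and Demands.}
Let
\[
\beta=20JG\kappa^{h+1},\qquad C=\beta^2,\qquad r_0=0,\qquad r_i=\beta^{i-2}/2\quad(i\ge1).
\]
Since $h=\log_2J$, we have $C=2^{O(\log^2(2/\epsilon))}$. Let $T=O(\log n)$ be the least index with $r_T\ge\sqrt d\,\Delta$. At each scale $i\in[T]$, each point $x$ has the demand $(x,r_i,w_i)$, where $w_i=g(r_i)-g(r_{i-1})\ge0$.

\paragraph{The Merge Tree.}
The algorithm maintains the scores of one allocation at each node of a fixed tree with $O(JT)$ nodes.

\medskip\noindent\textbf{Step 1: Leaves.}
For each scale $i$, run Lemma~\ref{lem:blocks} with $r=r_i$. Each block is a leaf. Its allocation gives the scale-$i$ demands of each part $E$ to the leader of $E$, whose score is then $w_i|E|$. The output radius of the leaf is $20JGr_i$.

\medskip\noindent\textbf{Step 2: Merging blocks.}
Merge the $J$ leaves of scale $i$ along a complete binary tree of height $h$. The input radius of each node is the output radius of its children. Call the result $P_i$. Its output radius is $20JG\kappa^hr_i$.

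\medskip\noindent\textbf{Step 3: Merging scales.}
Let $Q_0$ be the empty allocation. For $i\in[T]$, let $Q_i$ be the merge of $a=Q_{i-1}$ and $a'=P_i$, with input radius $20JG\kappa^hr_i$. The output radius of $Q_i$ is $\beta r_i=r_{i+1}$. Thus the input radius of every merge is at least the output radii of both of its children.

\medskip\noindent\textbf{Step 4: Output.}
Let $a^\star$ be the score of $Q_T$. Store $X$ in a balanced search tree in decreasing order of $a^\star$, with subtree sizes and sums. This is the maintained ordering, and
\[
V_k=|X|\,g(r_T)-\sum_{y\in S_k}a^\star(y).
\]

\paragraph{Implementing an Update.}
Only scores are stored, since holders are needed only in the analysis. For each label $z$, a merge node keeps a heap of the points $x$ with $z\in\calL(x)$, and the sum of $a'(y)$ over the points $y$ with $\home(y)=z$. The output score of $x$ is $a(x)$ plus the sums of the labels that $x$ hosts.

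All scores are functions of the point set and the leaf scores. So we can split an update into \emph{elementary changes}. An elementary change at a point $p$ either changes one leaf score of $p$, or adds or removes $p$ while all its leaf scores are zero. We propagate each elementary change bottom-up, finishing each node before its parent.

\section{Analysis of Our Algorithm: Proof of Theorem~\ref{th:main}}\label{sec:analysis}

\subsection{Approximation Analysis}

\begin{claim}\label{cl:root}
After each update, $Q_T$ is $r_{T+1}$-complete. In $Q_T$, the scale-$i$ demand of $x$ is held within distance $r_{i+1}$ of $x$.
\end{claim}

\begin{proof}
At a leaf of scale $i$, apply Lemma~\ref{lem:match} to the balls $\ball(o,r_i)$ for $o\in O$. Map each matched center to the leader of its part. This leader is within $r_i+19JGr_i\le20JGr_i$ of $o$. So each leaf is complete for its output radius. By Lemma~\ref{lem:merge} and induction, so is every node.

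The scale-$i$ demand of $x$ starts within $19JGr_i$ of $x$. A merge with input radius $\rho$ moves it by at most $2G\rho$. So at each node it is held within the output radius, which at $Q_i$ is $r_{i+1}$. In all later merges it belongs to the first argument and does not move.
\end{proof}

\begin{lemma}[Approximation]
Both inequalities in~\eqref{eq:main} hold.
\end{lemma}

\begin{proof}
For every $u\ge0$ we have
\[
g(u)\ \ge\ g(r_T)-\sum_{i\in[T]:\,u\le r_i}w_i .
\]
Indeed, if $i\in[T]$ is the least index with $u\le r_i$, the right side equals $g(r_{i-1})$, and $r_{i-1}\le u$. If there is no such index, it equals $g(r_T)$, and $r_T<u$.

Let $\mathcal D$ be the set of all demands. Summing over $x$ gives $\sum_xg(\dist(x,O))\ge|X|g(r_T)-U_{\mathcal D}(O)$. By completeness, some set of at most $k$ points has total score at least $U_{\mathcal D}(O)$. Then so does $S_k$, which proves the second inequality.

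For the first inequality, fix $x$. Let $W_x$ be the weight of the demands of $x$ that are held in $S_k$. It suffices to show that
\[
g(\dist(x,S_k)/C)\le g(r_T)-W_x.
\]
If no demand of $x$ is held in $S_k$, this follows from $\dist(x,S_k)\le r_T$. Otherwise, let $i$ be the least scale of such a demand. Then $W_x\le g(r_T)-g(r_{i-1})$, and Claim~\ref{cl:root} gives $\dist(x,S_k)\le r_{i+1}$. If $i\ge2$, then $r_{i+1}=Cr_{i-1}$. If $i=1$, then $\dist(x,S_k)\le1/2$, which for grid points means $\dist(x,S_k)=0$. In both cases $g(\dist(x,S_k)/C)\le g(r_{i-1})$, as required.
\end{proof}

\subsection{Update Time and Recourse Analysis}

\begin{lemma}[Locality]\label{lem:local}
An elementary change at $p$ alters $\tO(\Lambda)$ scores at each node. It is processed in time $\tO(\Lambda^2)$.
\end{lemma}

\begin{proof}
Call a point \emph{changed} at a node if it is $p$ or if its output score there changes. We show two facts by induction. The changed points lie within the output radius of $p$. Apart from $p$, they number at most $2\Lambda$ times the number of merges in the subtree. At a leaf and at $Q_0$, only $p$ is changed.

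Consider a merge with input radius $\rho$. A point $x$ that is changed at a child affects only the heaps of the labels in $\calL(x)$ and the sum of $\home(x)\in\calL(x)$. All such $x$ lie within $\rho$ of $p$. By (C3), they affect at most $\Lambda$ labels \emph{in total}.

The only new changed points are the old and new hosts of affected labels whose sum is nonzero before or after the change. There are at most $2\Lambda$ of them. Such a label equals $\home(y)$ for some point $y$, and it lies in $\calL(x)$ for a changed $x$ as above. By (C2), both $x$ and the host are within $2G\rho$ of $y$. So the host is within $\rho+4G\rho\le\kappa\rho$ of $p$. This completes the induction.

Each changed point causes $O(\Lambda)$ heap and dictionary operations at the parent, and the tree has $\tO(1)$ nodes.
\end{proof}

By Lemma~\ref{lem:blocks}, an update causes $\tO(b^2)$ elementary changes, amortized. The amortized update time is therefore $\tO(b^2\Lambda^2+d)=\tO(n^\epsilon+d)$. Each altered score at the root moves one point in the ordering, and so changes $S_k$ by at most one swap. This proves Theorem~\ref{th:main}. \qed

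\begin{proof}[Proof of Corollary~\ref{cor:outliers}]
Run the algorithm with the loss $\mathbf 1[u>R]$ for $R=0$ and for $R=\frac12,1,2,\dots$, up to the first value above $\sqrt d\,\Delta$. On a query $(k,m)$, find the least $R$ whose copy has $V_k\le m$, and return its set $S_k$. By~\eqref{eq:main}, at most $m$ points are farther than $CR$ from $S_k$. Also by~\eqref{eq:main}, every $R$ that is at least the optimal radius passes the test. For grid points the optimal radius is $0$ or at least $1/2$, so $R$ is at most twice the optimum.
\end{proof}

\section{All Order Statistics at Once: Proof of Theorem~\ref{th:ranks}}\label{sec:ranks}

\paragraph{Roadmap.}
We reduce the problem to packing chains of parts, and then solve the packing problem with a determinant. In this section $X$ is the set of clients. We fix $q$ radii $0\le r_1<\dots<r_q$ with $r_{i+1}\ge2r_i$, to be chosen at the end.

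\subsection{Chains of Parts}

For each radius $r=r_i$, run the greedy algorithm of~\cite{CKMN01}. Choose a facility $v$ whose $r$-ball contains the most remaining clients, and let these clients be the core. The part consists of the remaining clients of all facility $r$-balls that meet the core. Remove the part, and repeat until no facility $r$-ball contains a remaining client. We call the result \emph{layer $i$}.

Each layer is guarded for the facility $r$-balls. Indeed, a ball that meets a core meets no later part, and the core is at least as large as the remainder of any ball.

Say that a facility \emph{touches} a part $E$ of this layer if its $r$-ball meets $E$. Since $E\subseteq\ball(v,3r)$, a facility that touches $E$ is within $4r$ of $v$. So it is within $7r$ of every client of $E$, and within $8r$ of every other facility that touches $E$.

We draw an arc from each facility to each part that it touches. We also draw an arc from a part $E$ to a part $E'$ of a higher layer if some facility touches both. A \emph{chain} is a directed path that starts at a facility, its \emph{root}. A \emph{packing} is a set of vertex-disjoint chains whose roots form a feasible set. Its \emph{profile} is the vector $(m_1,\dots,m_q)$, where $m_i$ is the total size of its parts in layer $i$.

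\begin{lemma}\label{lem:chains}
\begin{enumerate}
\item For every feasible $O$, there is a packing with $m_i\ge|\{x:\dist(x,O)\le r_i\}|$ for all $i$.
\item The roots $S$ of any packing satisfy $|\{x:\dist(x,S)\le15r_i\}|\ge m_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, apply Lemma~\ref{lem:match} to $O$ in each layer. A center $o$ touches all the parts matched to it, so they form a chain with root $o$. These chains are disjoint, and their roots lie in $O$.

For the second item, let $E$ be a part of layer $i$ on a chain with root $s$. The arcs up to $E$ give a sequence of facilities. It starts at $s$ and ends with a facility that touches $E$, and consecutive members touch a common earlier part of the chain. Hence every client of $E$ is within $7r_i+8\sum_{l<i}r_l\le15r_i$ of $s$. The parts of one layer are disjoint.
\end{proof}

\subsection{Finding the Packings}

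\begin{lemma}\label{lem:det}
In randomized time $N^{O(q)}$, with failure probability $N^{-\Omega(q)}$ for an arbitrarily large hidden constant, we can find one packing for every profile that some packing has.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of all parts, and let $p=|\mathcal P|\le qn$. Encode a packing by a map $\pi:\mathcal P\to F\cup\mathcal P$ that sends each used part to its predecessor and each unused part to itself. This map is injective.

Conversely, let $\pi$ be injective and send each part to itself or to an in-neighbor. If $\pi(E')=E\ne E'$ for a part $E$, then $\pi(E)\ne E$ by injectivity. So from any part that is not fixed, iterating $\pi$ descends through the layers to a facility. Hence $\pi$ describes disjoint chains. They form a packing exactly when $\pi(\mathcal P)\cap F$ is feasible.

Let $A$ be the block diagonal matrix formed by the matrix of the matroid and a $p\times p$ identity matrix. Its columns $A_u$ are indexed by $u\in F\cup\mathcal P$. Then a map $\pi$ that sends each part to itself or to an in-neighbor encodes a packing exactly when the $p$ columns $A_{\pi(E)}$ are linearly independent.

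Define an $(F\cup\mathcal P)\times\mathcal P$ matrix $W$ over variables $\xi$ and $y_1,\dots,y_q$. For an arc $u\to E$ into layer $i$, put $W_{u,E}=\xi_{u,E}\,y_i^{|E|}$. Put $W_{E,E}=\xi_{E,E}$, and let all other entries be zero. Let $Z$ be a matrix of fresh variables such that $ZAW$ is $p\times p$. By multilinearity in the columns,
\[
\det(ZAW)=\sum_{\pi}\Big(\prod_{E\in\mathcal P}W_{\pi(E),E}\Big)\det\big(Z\,[A_{\pi(E)}]_{E\in\mathcal P}\big).
\]
A term is a nonzero polynomial exactly when $\pi$ encodes a packing. Different maps $\pi$ have different monomials in $\xi$, so no terms cancel. Thus the coefficient of $y_1^{m_1}\cdots y_q^{m_q}$ is nonzero exactly when some packing has profile $(m_1,\dots,m_q)$.

This coefficient has degree at most $2p$ in $\xi$ and $Z$. To test it, substitute independent random elements from a set of size $N^{\Theta(q)}$, extending the field if it is too small. Then interpolate in $y$ on a grid of $(n+1)^q$ points. By the Schwartz--Zippel lemma, a test errs with probability $N^{-\Omega(q)}$.

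To extract a packing, go through the variables $\xi$, and set each one to zero if the coefficient stays nonzero. The surviving variables are those of a single map $\pi$. There are at most $(n+1)^q$ profiles and $N^{O(q)}$ tests in total, so a sufficiently large sample set allows a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ranks}]
Let $\delta$ be the smallest nonzero client--facility distance. Use the radii $0,\delta,2\delta,4\delta,\dots$, up to the first value that is at least $\Delta\delta$. Then $q=O(\log2\Delta)$. Output the root sets of the packings from Lemma~\ref{lem:det}.

Given $O$, let $S$ be the root set listed for the profile from the first item of Lemma~\ref{lem:chains}. For a rank $j$, let $r_i$ be the least radius with $r_i\ge D_j(O)$. Then $r_i\le2D_j(O)$ and $m_i\ge j$. By the second item, $D_j(S)\le15r_i\le30D_j(O)$.

This argument uses one radius per rank, and that radius is the rounding of a client--facility distance. So for $q$ prescribed ranks, it suffices to try all $N^{O(q)}$ sets of at most $q$ such radii.
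\end{proof}

\section{Barriers for Ordered Objectives: Proof of Theorem~\ref{th:lower}}\label{sec:lower}

\subsection{A Gadget on the Line}

Let $\theta=8\lceil\alpha\rceil$. Suppose we are given vectors $u^1,\dots,u^m\in\{0,\dots,U\}^q$, an integer $k<m$, and a target $\tau\in\{0,\dots,kU\}^q$. Put $H=2mqU+1$.

For each $l\in[m]$, create a \emph{hub} at position $4l\theta^{q+1}$ with $H$ points. For each $i\in[q]$, place $U+u^l_i-u^l_{i-1}$ points at distance $\theta^i$ to the right of this hub, where $u^l_0=0$. Then exactly $H+iU+u^l_i$ points lie within $\theta^i$ of hub $l$. Fewer than $H$ points in total lie outside the hubs. With $M_i=k(H+iU)+\tau_i$, define
\[
\obj(S)=\theta q\,D_{kH}(S)+\sum_{i=1}^q\theta^{-i}D_{M_i}(S).
\]
Multiplying by $\theta^q$ makes the weights integers.

\begin{claim}\label{cl:gadget}
If $k$ of the vectors have sum at least $\tau$ in every coordinate, then their hubs have $\obj\le q$. Conversely, suppose that $|S|\le k$ and $\obj(S)<\theta q$. Then $S$ has one center at distance less than $1$ from each of $k$ hubs. Moreover, $\obj(S)\ge\theta v/2$, where $v$ is the number of coordinates in which the sum of their vectors is below $\tau$.
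\end{claim}

\begin{proof}
In the first case, $D_{kH}=0$ and $D_{M_i}\le\theta^i$ for all $i$.

For the converse, suppose that fewer than $k$ hubs have a center at distance less than $1$. Then fewer than $kH$ points do, so $\obj(S)\ge\theta q$. Hence $k$ hubs have such a center. Suppose that the sum of their vectors is below $\tau$ in coordinate $i$. Then fewer than $M_i$ points are within $\theta^{i+1}-1$ of $S$. So the $i$-th term of the objective is at least $\theta/2$.
\end{proof}

\subsection{Running Time}

Consider $\nu$ equations in $\nu$ Boolean variables, each stating that at most three distinct variables sum to $1$. Satisfiability of such systems is NP-hard, by a linear-size reduction from 3-SAT~\cite{Sch78}. By the sparsification lemma~\cite{IPZ01}, it has no $2^{o(\nu)}$-time algorithm under the randomized ETH.

Fix $s\le\nu$, and split the equations into $s$ groups of size at most $\lceil\nu/s\rceil$. Add up each group, using distinct powers of $4$ as multipliers. No carries occur. So we obtain an equivalent system $Bx=c$ of $s$ equations, with nonnegative entries below $4^{\lceil\nu/s\rceil}$.

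Take a prime $P$ with $2s<P\le4s$. Let $V$ be the $2s\times s$ integer matrix with $V_{ij}=i^{j-1}\bmod P$. Any $s$ rows of $V$ are independent modulo $P$, and hence over $\mathbb Q$. So if $Bx\ne c$, then $VBx$ and $Vc$ differ in more than $s$ coordinates. All entries of $VB$ and $Vc$ are at most $U=4s^2\,4^{\lceil\nu/s\rceil}$.

Take the $\nu$ columns of $VB$ together with $\nu$ zero columns, and turn each column $z$ into the vector $(z,\,U\mathbf 1-z)$. Build the gadget with
\[
m=2\nu,\qquad k=\nu,\qquad q=4s,\qquad\tau=(Vc,\ kU\mathbf 1-Vc).
\]
The sums of $k$ of these vectors are exactly the vectors $(VBx,\ kU\mathbf 1-VBx)$ for $x\in\{0,1\}^\nu$.

If the system is satisfiable, then by Claim~\ref{cl:gadget} the optimum is at most $q$. Otherwise, every such sum is below $\tau$ in more than $s$ coordinates, so every solution has $\obj>\theta s/2\ge\alpha q$. Thus an $\alpha$-approximation decides the system.

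For $s=\lceil\sqrt\nu\rceil$, the instance has $n=2^{\Theta(\sqrt\nu)}$ points. Its coordinates and weights are $2^{O(\sqrt\nu)}=\poly(n)$. A running time of $n^{o(\log n)}$ would be $2^{o(\nu)}$. For $s=\nu$, the instance has $\poly(\nu)$ points and its numbers have $O(\nu)$ bits, which gives NP-hardness. This proves the first item.

\subsection{Recourse}

Let $q=2$ and $U=3k+1$, so that the objective has three nonzero weights. For a bit $\zeta\in\{0,1\}$, take the following $2k-1$ numbers:
\begin{itemize}
\item $k-1$ copies of $0$ and $k-2$ copies of $1$;
\item one copy of $-(k-1)$ and one copy of $2k+\zeta$.
\end{itemize}
Turn each number $z$ into the vector $(k+z,\ U-k-z)$, and let $\tau=(k^2+2k,\ kU-k^2-2k)$. Then $k$ vectors have sum at least $\tau$ exactly when their numbers sum to $2k$.

Such a choice must contain $2k+\zeta$, and its other $k-1$ numbers must sum to $-\zeta$. For $\zeta=0$, they must be the $k-1$ zeros. For $\zeta=1$, they must be $-(k-1)$ and the $k-2$ ones.

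By Claim~\ref{cl:gadget}, the optimum is at most $2$ in both cases. Any solution that does not open centers near exactly these hubs has $\obj\ge\theta/2>2\alpha$. So flipping $\zeta$ forces at least $k-1$ centers to change.

A flip takes three updates: one at distance $\theta$ from the last hub, and two at distance $\theta^2$. The instance has $O(k^3)$ points. We insert them and then flip $\zeta$ at least $k^3$ times, which forces $\Omega(k)$ amortized recourse. This proves the second item. \qed

\end{document}
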